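# The Cost of Hot-Start Testing via Log-Density Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hot DoG, a tuning-free optimizer for Coreset Markov chain Monte Carlo, starts training once a *hot-start test* judges from log-potential values that the chains have stabilized. We determine how good such a test can be for the hit-and-run slice sampler on smooth, strongly log-concave targets. We consider tests that see only the log-density trace and know upper bounds $\kappa$ on the condition number and $D$ on the dimension. A test is valid if it rarely passes while a chain is more than $H$ below the maximum log-density. We prove that every valid test must wait $\Omega((\kappa/H)^{d/(d+4)})$ iterations on the standard Gaussian in dimension $3\le d<D$, even when the chains start at stationarity. For $H$ between a dimension-dependent constant and $\kappa$, we give a valid test that attains this bound up to a factor $O(\log^2\kappa)$. The dimension bound, number of chains and error probability are held fixed in these rates. Our construction also shows that the Hot DoG test can pass with high probability while every chain is arbitrarily far below the mode.

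## 1 Introduction

Bayesian coresets [Huggins et al., 2016] reduce the cost of Markov chain Monte Carlo (MCMC) by replacing a data set with a small weighted subset. Coreset MCMC [Chen and Campbell, 2024] learns the weights from chains that target the current coreset posterior. Chen et al. [2025] observed that learning-rate-free optimizers stall when these chains start far from the high-density region. Their method, Hot DoG, therefore freezes the weights until a hot-start test passes. The test reads one number per chain per iteration, so it applies on any parameter space.

The support for this test is empirical, which leaves two questions. Can a test of this form be guaranteed to work? If so, how much burn-in does the guarantee cost?

We answer both questions for the kernel used in the real-data experiments of Chen et al. [2025], on smooth and strongly log-concave targets. Suppose a test must certify that the chains are within $H$ of the maximum log-density, for all targets of condition number at most $\kappa$ and dimension at most $D$. On a stationary standard Gaussian in fixed dimension $3\le d<D$, the optimal waiting time is

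$$
(\kappa/H)^{\frac{d}{d+4}},
$$

up to constants and a factor $\log^2\kappa$. The upper bound requires $16D+4\log K\le H\le\kappa$, where $K$ is the number of chains. So a valid test pays polynomially for the worst target it is prepared for, even when the actual target needs no burn-in. The exponent increases to one with the dimension.

The lower bound comes from a log-concave funnel on which a badly initialized chain imitates the entire trace of a stationary Gaussian chain. The upper bound comes from a test that compares extreme values of the trace across blocks. Its validity requires no warm start or mixing assumption.

## 2 Background

### 2.1 Coreset MCMC and the Hot-Start Test

Given $N$ observations, a prior $\pi_0$, and coreset log-likelihoods $\ell_1,\dots,\ell_M$, Hot DoG begins with weights $w_{0m}=N/M$. During burn-in, $K$ independent chains $(\theta_{tk})_{t\ge0}$ target

$$
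\pi(\theta)\propto e^{-V(\theta)},\qquad V(\theta)=-\sum_{m=1}^M w_{0m}\ell_m(\theta)-\log\pi_0(\theta).
$$

The sum is called the log-potential. The Hot DoG test cuts each log-potential trace into thirds and takes the absolute difference between the means of the last two. It divides this by the larger of their residual standard deviations after a linear fit. It passes when the median ratio over chains is below a threshold, by default $0.5$.

We let tests observe $V$. With a flat prior, this is exactly the negative log-potential. Every $V$ below arises in this way: take observations at zero in the location model $p(X\mid\theta)=e^{-V(\theta-X)/N}$, a density with respect to a suitable multiple of Lebesgue measure.

### 2.2 Hit-and-Run Slice Sampling

From $x\in\mathbb R^d$, the sampler [Bélisle et al., 1993; Neal, 2003] draws $E\sim\mathrm{Exp}(1)$ and a uniform unit vector $u$. It then moves to a uniform point of the chord

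$$
\{x+tu:\ t\in\mathbb R,\ V(x+tu)\le V(x)+E\}.
$$

For convex $V$, the doubling procedure with no cap on the number of doublings implements this kernel exactly. All chains in this paper use it.

We say that $V$ has condition number at most $\kappa$ if it is $\alpha$-strongly convex with $\beta$-Lipschitz gradient, for some $\beta/\alpha\le\kappa$. Write $\theta^\star$ for its minimizer and $V^\star=V(\theta^\star)$. Convexity gives $V((x+\theta^\star)/2)-V^\star\le (V(x)-V^\star)/2$. Hence $\mathbb E_\pi e^{(V-V^\star)/2}\le2^d$, and

$$
\pi(V-V^\star>y)\le 2^de^{-y/2}.\tag{1}
$$

For $H$ well above $d$, reaching $\{V-V^\star\le H\}$ is therefore a minimal requirement for burn-in.

## 3 Limits of Hot-Start Testing

A *trace test* is a stopping time $\tau\ge1$ for the values $(V(\theta_{tk}))_{t\ge0,\,k\le K}$, possibly using independent randomness. Its computation is unrestricted. It is *$(\kappa,D,H,\delta)$-valid* if

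$$
\mathbb P\Big(\tau<\infty\ \text{ and }\ \max_k V(\theta_{\tau k})-V^\star>H\Big)\le\delta
$$

for every $V$ of dimension at most $D$ and condition number at most $\kappa$, and for all initial states. The test may depend on these four parameters and on $K$.

We measure its cost on the *reference run* in dimension $d$, where $V(z)=\|z\|^2/2$ and the chains start independently from $\mathcal N(0,I_d)$. The *delay* is the least $T$ with $\mathbb P(\tau\le T)\ge3/4$.

Our first result says that a cold chain can imitate the reference run. The proofs for this section are in Appendix A.

**Theorem 1 (Hidden cold start).** *Fix $d\ge3$ and $\varepsilon\in(0,1)$. There is $C=C(d,\varepsilon)$ with the following property. For every integer $T\ge1$ and every $H\ge1$, there are a function $V$ on $\mathbb R^{d+1}$ and an initial distribution such that:*

1. *$V$ has condition number at most $CHT^{1+4/d}$, and $V^\star=-H$;*
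2. *the law of $(V(\theta_t))_{t=0}^T$ is within total variation distance $\varepsilon$ of the law of $(\|z_t\|^2/2)_{t=0}^T$, where $(z_t)$ is the stationary chain for $\mathcal N(0,I_d)$.*

The Gaussian trace is positive, so a chain that imitates it stays more than $H$ above $V^\star$.

**Corollary 2 (Delay lower bound).** *Let $3\le d<D$, $H\ge1$ and $\delta\le1/4$. Every $(\kappa,D,H,\delta)$-valid trace test has delay at least $c\,(\kappa/H)^{d/(d+4)}$ on the reference run in dimension $d$, where $c=c(d,K)>0$.*

**Corollary 3 (Failure of tuning-free tests).** *Let $\tau$ be a trace test that is almost surely finite on the reference run in dimension $3$. The Hot DoG test with any positive threshold is one such test. For every $\varepsilon>0$ there are $T$ and $C$ such that the following holds. For every $H\ge1$, some $V$ on $\mathbb R^4$ with condition number at most $CH$, and some initialization, satisfy*

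$$
\mathbb P\Big(\tau\le T\ \text{ and }\ \min_kV(\theta_{\tau k})-V^\star>H\Big)\ge1-\varepsilon.
$$

The example is a funnel with Gaussian cross-sections. Because the sampler is scale invariant, the trace does not reveal the width of the current cross-section. In $T$ steps the chain travels about $\sqrt T$ along the axis, so the width can change at rate $a\approx T^{-1/2}$ unnoticed. In the same time, the chain never comes within $\eta\approx T^{-2/d}$ of the lowest value of $V$ in its cross-section. Convexity then allows the unseen floor of the funnel to descend with slope $a\eta$. A total descent of $H$ is compatible with curvature $(a\eta)^2/H$, which gives $\kappa\approx HT^{1+4/d}$.

The condition $d<D$ matters, since the funnel has one more dimension than the Gaussian. The bound does not cover tests that know the exact dimension of a strongly log-concave target. The Hot DoG test receives no dimension. Knowing the number of parameters also does not help if unidentified parameters with flat priors are allowed. Appending a coordinate on which $V$ does not depend leaves the law of the trace unchanged, because uniform directions and uniform points on chords remain uniform under projection.

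Before moving on, we relate these results to earlier work. Diagnostics that compare segment means go back at least to Geweke [1992], and Cowles and Carlin [1996] document failures of common diagnostics. Asmussen et al. [1992] show that stationarity cannot be detected universally. Bhatnagar et al. [2010] prove computational hardness for chains described by circuits, and Hsu et al. [2019] bound the cost of estimating mixing times of finite chains.

The closest recent results we know are those of Brown [2026], on false validation of independence samplers, and Lao [2026], on targets that agree throughout the visited region. We also argue by indistinguishability. Here, however, both targets are strongly log-concave, the two chains have different dynamics, and the resulting rate is sharp up to logarithms. We know of no earlier quantitative bounds for this problem. The funnel shape is inspired by Neal [2003], whose example is not log-concave.

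## 4 The Block-Minimum Test

### 4.1 Test Procedure

The funnel conceals its slope below the smallest values of $V$ that the chain visits. This suggests monitoring those values. The test runs in stages $n=2^{10},2^{11},\dots$, with parameters

$$
\delta_n=\frac{\delta}{3Kn},\qquad m=\Big\lceil C_0D\log\frac{\kappa D}{\delta_n}\Big\rceil,
$$

$$
R=2D+2\log\big(64K(m+1)\big),\qquad \eta=\min\Big\{1,\ \frac1{2500}\sqrt{\frac{nH}{\kappa DR}}\Big\}.
$$

Here $C_0$ is a sufficiently large universal constant.

> **Algorithm 1: BlockMinTest, stage $n$**
>
> Continue each chain for $m+1$ disjoint consecutive blocks, numbered $0,\dots,m$, of $n+1$ states each. For each chain, let $v$ be its minimum of $V$ over block $0$. Accept that chain if:
>
> 1. the minimum of $V$ over every block lies in $[v-\eta,v+\eta]$;
> 2. the first and last values of $V$ in every block are at most $v+R$;
> 3. the last value of $V$ in the stage is at most $v+H/2$.
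>
> Pass if all $K$ chains are accepted. Otherwise begin stage $2n$.

### 4.2 Validity and Delay Analysis

**Theorem 4 (Matching upper bound).** *Let $16D+4\log K\le H\le\kappa$ and $\delta\in(0,1)$.*

*(a) BlockMinTest is $(\kappa,D,H,\delta)$-valid.*

*(b) Suppose the target has dimension $d\le D$ and condition number at most $\kappa_0\le\kappa$. Suppose each chain is within total variation distance $1/(16K)$ of $\pi$ from time $t_0$ onward. Then, with probability at least $3/4$,*

$$
\tau\le C\Big[(\kappa/H)^{\frac d{d+4}}\log\kappa+t_0\Big]\log(\kappa+t_0),
$$

*where $C$ depends only on $D,K,\delta,\kappa_0$.*

The proof is in Appendix B. On the reference run, $t_0=0$ and $\kappa_0=1$, so part (b) matches Corollary 2 up to $O(\log^2\kappa)$.

Part (a) rests on the following observation. If $v$ is far above $V^\star$, a slight contraction toward $\theta^\star$ maps $\{V\le v+\eta\}$ into $\{V<v-\eta\}$. It moves points by less than the distance the chain diffuses in one block. We deduce that the chain cannot keep visiting the first set while avoiding the second. The use of a small perturbation to force fluctuations is in the spirit of Chatterjee [2019]. We implement it with Dirichlet forms.

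## 5 Conclusion

For hit-and-run slice sampling, we identified the exponent $d/(d+4)$ governing the delay of valid log-density tests on a standard Gaussian, when $3\le d<D$. In particular, a test that stops on this easy target cannot be valid on all smooth, strongly log-concave targets of one higher dimension. With a bound on the condition number, block minima achieve the optimal exponent.

These results concern the detection of a hot start. They do not imply that Hot DoG ultimately learns poor weights. Our constants are conservative, and we have not evaluated the new test empirically. The optimal delay remains open for $d=D$ and for $d\le2$.

## References

S. Asmussen, P. Glynn, and H. Thorisson. Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation*, 1992.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018. arXiv:1706.02235.

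C. Bélisle, H. E. Romeijn, and R. Smith. Hit-and-run algorithms for generating multivariate distributions. *Mathematics of Operations Research*, 1993.

N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089, 2010.

A. Brown. Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531, 2026.

S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 2019.

N. Chen and T. Campbell. Coreset Markov chain Monte Carlo. *AISTATS*, 2024.

N. Chen, J. H. Huggins, and T. Campbell. Tuning-free coreset Markov chain Monte Carlo via Hot DoG. *UAI*, 2025. arXiv:2410.18973.

M. K. Cowles and B. Carlin. Markov chain Monte Carlo convergence diagnostics: a comparative review. *Journal of the American Statistical Association*, 1996.

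J. Geweke. Evaluating the accuracy of sampling-based approaches to the calculation of posterior moments. *Bayesian Statistics 4*, 1992.

D. Hsu, A. Kontorovich, D. Levin, Y. Peres, C. Szepesvári, and G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Annals of Applied Probability*, 2019.

J. H. Huggins, T. Campbell, and T. Broderick. Coresets for scalable Bayesian logistic regression. *NeurIPS*, 2016.

J. Lao. The universal warmup path: automatic preconditioner selection for HMC. arXiv:2607.23788, 2026.

R. Neal. Slice sampling. *Annals of Statistics*, 2003.

D. Rudolf and M. Ullrich. Comparison of hit-and-run, slice sampler and random walk Metropolis. *Journal of Applied Probability*, 2018. arXiv:1505.00579.

## Appendix A: Lower Bound

Throughout the appendices, $\omega$ is the surface measure of the unit sphere in $\mathbb R^d$. In this appendix, constants in $O(\cdot)$ depend only on $d$.

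### A.1 Construction

Fix $a\in(0,1/3]$ and $\eta\in(0,1]$. For $\theta=(x,s)\in\mathbb R^d\times\mathbb R$ with $|as|\le1/4$, define

$$
\sigma(s)=1+as-a^2s^2,\qquad F(x,s)=\frac{\|x\|^2}{2\sigma(s)}.
$$

On this range, $11/16\le\sigma\le19/16$ and $a/2\le\sigma'\le3a/2$. Let

$$
Y=\{|as|\le1/4,\ \eta\le F\le1/a\}.
$$

Lemma 5 provides a function $V$ that equals $F$ on $Y$, has $V^\star=-H$, and has condition number $O(H/(a\eta)^2)$. We use the coordinate $z=x/\sqrt{\sigma(s)}$, so that $F=\|z\|^2/2$.

A uniform direction in $\mathbb R^{d+1}$ is proportional to $(u,\xi)$, where $u$ is a uniform unit vector in $\mathbb R^d$. The variable $\xi$ is independent of $u$ and is the ratio of a standard normal to an independent $\chi_d$ variable. It is symmetric, and $\mathbb E\xi^2=1/(d-2)<\infty$.

For a step from $(z,s)$ with exponential variable $E$, set

$$
v=\tfrac12\|z\|^2+E,\qquad r=\sqrt{2v},\qquad b=a(1+|\xi|)(1+v).
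$$

Call the step *regular* if

$$
|as|\le\tfrac18,\qquad \tfrac12\|z\|^2\ge\eta,\qquad b\le c_0\min\{1,\sqrt E\},\tag{2}
$$

where $c_0=c_0(d)>0$ is sufficiently small.

The next state has the form $(x,s)+\sqrt{\sigma(s)}\,t\,(u,\xi)$. Negating $(t,u,\xi)$ if necessary, we take $t>0$. Let $\varsigma$ be the sign of $\xi$ after this operation, and let $(z',s')$ be the new coordinates.

### A.2 Lower Bound Proofs

*Proof of Theorem 1.* Start at $s_0=0$ and $z_0\sim\mathcal N(0,I_d)$. We compare the true chain with two auxiliary processes over steps $0,\dots,T$.

In the *Gaussian process*, $(z_t)$ is the stationary chain for $\mathcal N(0,I_d)$, driven by exponential variables $E_t$. We adjoin independent variables $|\xi_t|$ and independent fair signs $\varsigma_t$. Before the first irregular step, we update $s_t$ by the function in Lemma 6. From that step onward, $s_t$ is frozen.

The *hybrid process* uses the true transitions before the first irregular step, and the transitions of the Gaussian process from that step onward.

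Under the Gaussian process, $z_t\sim\mathcal N(0,I_d)$, $E_t$ and $|\xi_t|$ are independent. Lemma 6 and the chain rule give

$$
\mathrm{KL}(\text{Gaussian}\,\|\,\text{hybrid})
\le O(T)\,\mathbb E\Big[b^2\Big(1+\frac1{\|z\|\sqrt E}\Big)\Big]=O(a^2T).
$$

By Pinsker's inequality, their total variation distance is $O(a\sqrt T)$.

We next bound the probability of an irregular step under the Gaussian process.

- The second condition in (2) fails with probability $O(\eta^{d/2})$ per step.
- The third fails with probability $O(a^2)$ per step. Indeed, $\mathbb P(b>c_0)\le\mathbb Eb^2/c_0^2$. On $E<1$ we have $b\le\bar b:=a(1+|\xi|)(2+\|z\|^2/2)$. This bound is independent of $E$, so $\mathbb P(E<\bar b^2/c_0^2)\le\mathbb E\bar b^2/c_0^2$.
- By Lemma 6, $s_t$ is a martingale with variance $O(T)$ plus a drift of expected total variation $O(aT)$. Doob's and Markov's inequalities give $\mathbb P(\max_{t\le T}|as_t|>1/8)=O(a^2T)$.

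The total is $O(a^2T+T\eta^{d/2})$. Under the hybrid process, it is larger by at most $O(a\sqrt T)$.

The true and hybrid processes can be coupled to agree until the first irregular step. A regular step starts in $Y$, since $F\le v\le b/a\le1/a$, and there $V(\theta_t)=\|z_t\|^2/2$. The two traces in the theorem are therefore within total variation distance

$$
O\big(a\sqrt T+a^2T+T\eta^{d/2}\big).
$$

Choose $a=cT^{-1/2}$ and $\eta=cT^{-2/d}$, with $c=c(d,\varepsilon)$ small. The distance is then at most $\varepsilon$, and the condition number is at most $C(d,\varepsilon)HT^{1+4/d}$. ∎

*Proof of Corollary 2.* Take $C$ from Theorem 1 with $\varepsilon=1/(4K)$, and let $T=\lfloor(\kappa/(CH))^{d/(d+4)}\rfloor$. If $T=0$, the claim follows from $\tau\ge1$.

Otherwise, run $K$ independent chains on the target from Theorem 1, whose condition number is at most $\kappa$. Consider the event that $\tau\le T$ and all trace values through time $T$ are positive. Validity bounds its probability by $\delta$. On the reference run, this event has probability $\mathbb P(\tau\le T)$. Thus $\mathbb P(\tau\le T)\le\delta+K\varepsilon\le1/2$, and the delay is at least $T+1$. ∎

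*Proof of Corollary 3.* Choose $T$ with $\mathbb P(\tau>T)\le\varepsilon/2$ on the reference run. Apply Theorem 1 with $d=3$ and error $\varepsilon/(2K)$ to the event in the preceding proof.

It remains to show that the Hot DoG test stops on the reference run. The Gaussian chain has a positive transition density, so it is ergodic. At times $3n$, both segment means converge almost surely to the same limit, and both empirical variances converge to $3/2$.

Linear detrending reduces a segment's sum of squares by

$$
\Big(\sum_j(j-\bar j)V(z_j)\Big)^2\Big/\sum_j(j-\bar j)^2,
$$

where $\bar j$ is its mean index. The ergodic theorem and summation by parts show that the sum in the numerator is $o(n^2)$. The reduction is therefore $o(n)$. Each chain's test statistic tends to zero, so the test passes. ∎

### A.3 Useful Lemmas

**Lemma 5.** *For $H\ge1$, there is $V$ on $\mathbb R^{d+1}$ with $V=F$ on $Y$, $V^\star=-H$, and condition number $O(H/(a\eta)^2)$.*

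*Proof.* Given values $f$ and vectors $g$ on a subset of Euclidean space, write

$$
\mathcal B(\theta_1,\theta_2)=f(\theta_1)-f(\theta_2)-g(\theta_2)^\top(\theta_1-\theta_2).
$$

We use Theorem 2.4 of Azagra et al. [2018]: if $\mathcal B(\theta_1,\theta_2)\ge\|g(\theta_1)-g(\theta_2)\|^2/(2L)$ for all pairs, then $f$ extends to a convex function on the whole space whose gradient is $L$-Lipschitz and extends $g$.

Prescribe $(f,g)=(F,\nabla F)$ on $Y$. At the further point $\theta^\star=(0,s^\star)$, where $s^\star=16H/(a\eta)$, prescribe $(f,g)=(-H,0)$. We claim that, for a universal $C_1\ge1$, all pairs satisfy

$$
\|g(\theta_1)-g(\theta_2)\|^2\le C_1\mathcal B,\qquad
\|\theta_1-\theta_2\|^2\le\frac{C_1H}{a^2\eta^2}\,\mathcal B.\tag{3}
$$

On $Y$, put $y=x/\sigma(s)$. Then

$$
\nabla F=\big(y,\,-\tfrac12\sigma'\|y\|^2\big),\qquad F\le\|y\|^2\le3F,\qquad a\|y\|\le1.
$$

For two points of $Y$, direct expansion gives

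$$
\mathcal B=\tfrac12\sigma(s_1)\|y_1-y_2\|^2+\tfrac12a^2\|y_2\|^2(s_1-s_2)^2.
$$

Both $\|x_1-x_2\|$ and $\|\nabla F(\theta_1)-\nabla F(\theta_2)\|$ are at most a universal multiple of $\|y_1-y_2\|+a\|y_2\||s_1-s_2|$. Also, $(s_1-s_2)^2\le2\mathcal B/(a^2\eta)$. This proves (3) on $Y$.

For $\theta\in Y$, we have $s^\star/2\le s^\star-s\le2s^\star$. Hence $\mathcal B(\theta,\theta^\star)=F+H$ and

$$
\mathcal B(\theta^\star,\theta)=F-H+\tfrac12\sigma'\|y\|^2(s^\star-s)\ge F+H.
$$

Since $\|\nabla F\|^2\le5F$ and $\|\theta-\theta^\star\|^2\le3F+4(s^\star)^2$, these pairs also satisfy (3).

Set $\alpha=a^2\eta^2/(C_1H)\le1$, and replace $(f,g)$ by $(f-\alpha\|\theta\|^2/2,\ g-\alpha\theta)$. By (3), the new $\mathcal B$ is at least half the old one. The new squared gradient difference is at most $2C_1+2$ times the old $\mathcal B$. The extension theorem thus applies with $L=2C_1+2$.

Adding back $\alpha\|\theta\|^2/2$ gives an $\alpha$-strongly convex $V$ with $(L+1)$-Lipschitz gradient. It agrees with $F$ on $Y$, and it has value $-H$ and zero gradient at $\theta^\star$. ∎

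**Lemma 6.** *Condition on $(z,s,E,|\xi|)$ satisfying (2). Let $G$ be the law of $(\varsigma,z')$ when $z'$ is a step of the Gaussian chain from $z$ with the same $E$, and $\varsigma$ is an independent fair sign. The true law $G'$ of $(\varsigma,z')$ is equivalent to $G$, and*

$$
\mathrm{KL}(G\,\|\,G')=O\Big(b^2+\frac{b^2}{\|z\|\sqrt E}\Big).
$$

*Moreover, $s'$ is a function of $(\varsigma,z')$ and the conditioning variables. It satisfies $|s'-s|=O(|\xi|r)$ and $|\mathbb E_G(s'-s)|=O(b|\xi|r)$.*

*Proof.* Put $p=\sigma'(s)\xi/\sqrt{\sigma(s)}$ and $q=a^2\xi^2$. We will use

$$
|p|\le2a|\xi|,\qquad a|\xi|r\le b,\qquad v|p|\le2b,\qquad vq\le b^2.
$$

Along the chosen line, the $z$ coordinate is $\gamma(t)(z+tu)$, where $\gamma(t)=(1+pt-qt^2)^{-1/2}$.

*The chord.* The inequality $F\le v$ becomes

$$
(1+2vq)t^2+2(z^\top u-vp)t-2E\le0.
$$

This interval has length

$$
L=\frac{2\sqrt{(z^\top u-vp)^2+2E(1+2vq)}}{1+2vq}.\tag{4}
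$$

Its endpoints satisfy $|t|\le2(r+v|p|)\le2r(1+b)\le3r$. Along it, $as$ changes by at most $4b\le1/8$. Since $\eta\le v\le1/a$, both endpoints lie in $Y$, and so $V=v$ there. At the current point, $V=F<v$. By convexity, this interval is exactly the chord of $V$.

*The change of variables.* Let $h=tu$ with $t>0$. With respect to a fair sign times Lebesgue measure, $(\varsigma,h)$ has density $2/(\omega\|h\|^{d-1}L)$ on its support. For each sign, define

$$
\tilde h=z'-z=h+\big(\gamma(\|h\|)-1\big)(z+h).
$$

On $\|h\|\le4r$, we have $\gamma'=O(a|\xi|)$. The second summand therefore vanishes at zero and has Lipschitz constant $O(a|\xi|r)=O(b)$.

It follows that $h\mapsto\tilde h$ is injective, has Jacobian $1+O(b)$, and satisfies

$$
\|\tilde h-h\|=O(a|\xi|r)\|h\|.\tag{5}
$$

By the contraction mapping theorem, its image contains the ball of radius $2r$. Hence $h\mapsto z'$ maps the support bijectively onto $\{\|z'\|\le r\}$, which is the Gaussian slice.

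*The likelihood ratio.* On that slice, $G$ has density $2/(\omega\|\tilde h\|^{d-1}L_0)$, where

$$
L_0=2\sqrt{(z^\top\tilde u)^2+2E},\qquad \tilde u=\tilde h/\|\tilde h\|.
$$

By (5), $|z^\top(u-\tilde u)|=O(a|\xi|r^2)=O(b)$. So (4) gives $L=(1+O(b^2))(L_0+O(b))$. Regularity ensures $b/L_0\le c_0$, and therefore

$$
\Lambda:=\frac{dG'}{dG}=1+O(b+b/L_0)\in[\tfrac12,2].
$$

Since $\mathbb E_G\Lambda=1$,

$$
\mathrm{KL}(G\,\|\,G')=\mathbb E_G[\Lambda-1-\log\Lambda]\le\mathbb E_G(\Lambda-1)^2.
$$

Under $G$, the line spanned by $\tilde u$ is uniform. For $d\ge3$, a coordinate of a uniform unit vector has bounded density. Thus

$$
\mathbb E_GL_0^{-2}=O\Big(\int_{\mathbb R}\frac{dy}{\|z\|^2y^2+2E}\Big)=O\Big(\frac1{\|z\|\sqrt E}\Big),
$$

which proves the KL bound.

Finally, $s'-s=\sqrt{\sigma(s)}\,\varsigma|\xi|\|h\|$, where $\|h\|=(1+O(b))\|\tilde h\|$ and $\|\tilde h\|\le2r$. Under $G$, the sign $\varsigma$ is independent of $\tilde h$, so the leading term has mean zero. Both bounds on $s'-s$ follow. ∎

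## Appendix B: Upper Bound

### B.1 Transition Operator

The sampler commutes with translations and dilations, and BlockMinTest ignores additive constants in $V$. We may therefore assume $\theta^\star=0$, $V^\star=0$ and $\beta=1$. Then

$$
\frac{\|x\|^2}{2\kappa}\le V(x)\le\frac{\|x\|^2}2,\qquad \|\nabla V(x)\|^2\ge\frac{2V(x)}\kappa.\tag{6}
$$

Write $L$ for the length of the chord through $x$ and $y$ at level $V(x)+E$. In polar coordinates, the transition density is

$$
p(x,y)=\frac2{\omega\|y-x\|^{d-1}}\,\mathbb E\Big[\frac{\mathbf 1\{V(y)\le V(x)+E\}}{L}\Big].\tag{7}
$$

Let $\mu(dx)=e^{-V(x)}dx$. Norms and inner products of functions are taken in $L^2(\mu)$. Consider the measure

$$
e^{-\ell}\mathbf 1\{V(x)\le\ell\}\,dx\,d\ell\,\mathrm{Unif}(du),
$$

whose $x$ marginal is $\mu$. A step resamples $x$ given $\ell$, $u$ and its projection onto $u^\perp$. Conditional expectation is an orthogonal projection, so the transition operator $P$ is self-adjoint with spectrum in $[0,1]$ (see also Rudolf and Ullrich [2018]). Its Dirichlet form is

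$$
\mathcal E(\psi):=\langle\psi,(I-P)\psi\rangle
=\mathbb E_u\int_0^\infty e^{-\ell}\int_{u^\perp}\min_{c\in\mathbb R}\int_{\{t:V(z+tu)\le\ell\}}(\psi(z+tu)-c)^2\,dt\,dz\,d\ell.\tag{8}
$$

Fix a stage $n$ and a level $v>H/2$. Define

$$
A=\{V\le v+\eta\},\qquad B=\{V<v-\eta\},\qquad S=\{V\le v+R\}.
$$

Call a block $X_0,\dots,X_n$ *consistent* if it visits $A$, avoids $B$, and has both endpoints in $S$. These are conditions 1 and 2 of the test for that block. Define

$$
Q\varphi(x)=\mathbb E_x\big[\varphi(X_n)\mathbf 1\{\text{the block is consistent}\}\big].
$$

Consistency is invariant under time reversal, so $Q$ is self-adjoint. Since $v,R\ge2$, (6) places $S$ in the ball of radius $\sqrt{2\kappa vR}$.

### B.2 Upper Bound Proof

*Proof of Theorem 4(a).* Fix a chain and a stage, and condition on the history through block $0$. This determines $v$ and the current state $x$.

If the chain is accepted with final value above $H$, then $v>H/2$ by condition 3, and $v\le V(x)\le v+R$ by condition 2. Under these restrictions, we show that blocks $1,\dots,m$ are all consistent with probability at most $3\delta_n$. Summing over chains and stages then bounds the error by $\sum_n3K\delta_n\le\delta$.

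Let $v_1=(R+3)\kappa D/\delta_n^3$. If $v>v_1$, Lemma 9(b) shows that the next state avoids $B$ with probability at most $2\delta_n$, which suffices.

Suppose instead that $v\le v_1$. By Lemma 9(a), after discarding mass $2\delta_n$, the law of the next state is dominated by $(2/\omega)\delta_n^{-d}e^{v+R}\mu$. The probability in question is therefore at most

$$
2\delta_n+\frac{2e^{v+R}}{\omega\delta_n^d}\big\langle\mathbf 1_{S\setminus B},(QP)^{m-1}Q\mathbf 1_{S\setminus B}\big\rangle.
$$

Lemma 7 gives $\|Q\|\le23/24$. Also, $\mu(S\setminus B)\le e^{1-v}(\omega/d)(2\kappa vR)^{d/2}$. The second term is thus at most

$$
2e^{R+1}\Big(\frac{2\kappa v_1R}{\delta_n^2}\Big)^{D/2}\Big(\frac{23}{24}\Big)^m.
$$

Put $\lambda=\log(\kappa D/\delta_n)$. For $C_0\ge3$, the logarithm of the factor preceding $(23/24)^m$ is $O(D\lambda\log C_0)$, with a universal constant. Meanwhile, $(23/24)^m\le e^{-C_0D\lambda/24}$. A sufficiently large universal $C_0$ makes the product at most $e^{-\lambda}\le\delta_n$. ∎

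*Proof of Theorem 4(b).* Here (6) holds with $\kappa_0$ in place of $\kappa$. Suppose $V(x)\le R$ and $E\in[1,2]$, the latter having probability at least $1/5$. The slice then has diameter at most $4\sqrt{\kappa_0R}$. It contains $\{V\le\eta\}$, which in turn contains the ball of radius $\sqrt{2\eta}$. By (7),

$$
P(x,\{V\le\eta\})\ge p_0:=\frac2{5d}\Big(\frac\eta{8\kappa_0R}\Big)^{d/2}
\qquad\text{whenever }V(x)\le R.
$$

Consider a stage with $np_0\ge R$, and suppose first that the chains are stationary. Let $q=1/(64K(m+1))$. By (1), $\pi(V>R)\le q$. In each block:

- an endpoint has $V>R$ with probability at most $2q$;
- more than half of the first $n$ states have $V>R$ with probability at most $2q$;
- at least $n/2$ steps start in $\{V\le R\}$, yet none reaches $\{V\le\eta\}$, with probability at most $(1-p_0)^{n/2}\le e^{-R/2}\le q$.

Over all chains and blocks, these probabilities sum to at most $5/64$. By (1), some final value exceeds $H/2$ with probability at most $K2^De^{-H/4}\le1/16$.

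Outside these events, all block minima lie in $[0,\eta]$ and all three conditions hold. If the stage begins after $t_0$, dropping stationarity costs at most another $1/16$. The stage then passes with probability at least $3/4$.

It remains to find such a stage. From here on, constants may depend on $D,K,\delta,\kappa_0$. Substituting the definition of $\eta$ shows that $np_0\ge R$ whenever

$$
n\ge C\max\big\{(\kappa/H)^{\frac d{d+4}}R^3,\ R^{1+d/2}\big\}.
$$

We have $R=O(\log\log(n\kappa))$ and $\kappa\ge H$. So this holds for all $n\ge n_\star:=C'(\kappa/H)^{d/(d+4)}\log\kappa$.

Take the least power of two with $n\ge\max\{n_\star,2t_0,2^{11}\}$. This stage begins after time $t_0$ and ends by time $O(n\log(n\kappa))$, which is the stated bound. ∎

### B.3 Useful Lemmas

**Lemma 7.** *For every stage and every $v>H/2$, we have $\|Q\|\le23/24$.*

*Proof.* The operator $Q$ is self-adjoint and has a nonnegative kernel supported on $S\times S$. It therefore suffices to take $\varphi\ge0$ supported in $S$ with $\|\varphi\|=1$, and to show that

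$$
\zeta:=1-\langle\varphi,Q\varphi\rangle\ge1/24.
$$

For a set $Z$, let $P_Z=\mathbf 1_{Z^c}P\mathbf 1_{Z^c}$ be the operator of the chain killed on $Z$. Its spectrum lies in $[0,1]$. A consistent block avoids $B$ and visits $A$. Hence $Q\le P_B^n$ and $Q+P_A^n\le P^n$ as kernels, giving

$$
\langle\varphi,(I-P_B^n)\varphi\rangle\le\zeta,\qquad
\|P_A^n\varphi\|^2\le\langle\varphi,P_A^n\varphi\rangle\le\zeta.\tag{9}
$$

Set $\psi=P_B^n\varphi$. It vanishes on $B$, so $\mathcal E(\psi)=\langle\psi,(I-P_B)\psi\rangle$. For $\lambda\in[0,1]$, both $(1-\lambda^n)^2$ and $n(1-\lambda)\lambda^{2n}$ are at most $1-\lambda^n$. The spectral theorem and (9) give

$$
\|\varphi-\psi\|^2\le\zeta,\qquad n\mathcal E(\psi)\le\zeta.\tag{10}
$$

Let $\epsilon=2\eta/v\le1/(2d)$ and $\chi(x)=\psi((1-\epsilon)x)$. For $x\in A$, convexity gives

$$
V((1-\epsilon)x)\le(1-\epsilon)(v+\eta)<v-\eta.
$$

Thus $\chi$ vanishes on $A$. Using $(1-\lambda^n)^2\le n(1-\lambda)$ and Lemma 8(a), we obtain

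$$
\|(I-P_A^n)\chi\|^2\le n\mathcal E(\chi)\le2\zeta.\tag{11}
$$

We next compare $\chi$ with $\varphi$. Let $U$ be the ball of radius $r_0=2\sqrt{2\kappa vR}$. The definition of $\eta$ and the bound $v>H/2$ give

$$
J:=\lceil8\sqrt d\,\epsilon r_0\rceil\le1+\frac{64}{2500}\sqrt n.
$$

Since $n\ge1024$, we have $300J^2\le n$. Lemma 8(b) and (10) now yield $\|(\varphi-\chi)\mathbf 1_U\|\le2\sqrt\zeta$.

For $x\notin U$, neither $x$ nor $(1-\epsilon)x$ lies in $S$. Hence $(\varphi-\chi)(x)=(\varphi-\psi)((1-\epsilon)x)$ there. By Lemma 8(a), this part has squared norm at most $2\zeta$. Altogether, $\|\varphi-\chi\|^2\le6\zeta$.

Finally, write

$$
\varphi=P_A^n\varphi+(I-P_A^n)(\varphi-\chi)+(I-P_A^n)\chi.
$$

Taking norms and using (9) and (11) gives $1\le(1+\sqrt6+\sqrt2)\sqrt\zeta$. Therefore $\zeta\ge1/24$. ∎

**Lemma 8.** *Let $0<\epsilon\le1/(2d)$, $\psi\in L^2(\mu)$, and $\chi(x)=\psi((1-\epsilon)x)$.*

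*(a) We have $\|\chi\|^2\le2\|\psi\|^2$ and $\mathcal E(\chi)\le2\mathcal E(\psi)$.*

*(b) For $r_0>0$ and $J=\lceil8\sqrt d\,\epsilon r_0\rceil$,*

$$
\int_{\|x\|\le r_0}(\psi-\chi)^2\,d\mu\le300J^2\mathcal E(\psi).
$$

*Proof.* (a) Changing variables contributes a factor $(1-\epsilon)^{-d}\le2$. The norm bound follows from $V((1-\epsilon)x)\le V(x)$. In (8), the same change of variables replaces each slice by a contracted copy contained in it. The innermost minimum can only decrease when its interval shrinks.

(b) Let $W\sim\mathcal N(0,I_d/(4d))$, and define

$$
\Gamma(x)=\mathbb E\Big[(\psi(x+W)-\psi(x))^2\min\{e^{-V(x)},e^{-V(x+W)}\}\Big].
$$

For any interval $I$ and any $h,c\in\mathbb R$,

$$
\int_{I\cap(I-h)}(f(t+h)-f(t))^2dt\le4\int_I(f-c)^2dt.
$$

Apply this to each chord in (8), and average over $h=\|W\|$. This gives

$$
\int\Gamma(x)\,dx\le4\mathcal E(\psi),\tag{12}
$$

which is the comparison with lazy random walk Metropolis due to Rudolf and Ullrich [2018].

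For $\|x\|\le r_0$, set $x_j=(1-j\epsilon/J)x$ for $j=0,\dots,J$. Then $V(x_j)\le V(x)$ and $\|x_j-x_{j-1}\|\le1/(8\sqrt d)$. The laws of $x_j+W$ and $x_{j-1}+W$ are therefore within total variation distance $1/(4\sqrt{2\pi})<1/10$.

Consider the set

$$
Z_j=\{y:\ \nabla V(x_j)^\top(y-x_j)\le0,\ \|y-x_j\|^2\le2\}.
$$

By symmetry and Markov's inequality, $x_j+W\in Z_j$ with probability at least $7/16$. The minimum of the two Gaussian densities thus has mass at least $1/3$ on $Z_j$. By smoothness, $V(y)\le V(x)+1$ on this set.

Integrate the inequality

$$
(\psi(x_j)-\psi(x_{j-1}))^2\le2(\psi(x_j)-\psi(y))^2+2(\psi(y)-\psi(x_{j-1}))^2
$$

over $Z_j$ against that minimum density. The result is

$$
e^{-V(x)}(\psi(x_j)-\psi(x_{j-1}))^2\le6e\,\big(\Gamma(x_j)+\Gamma(x_{j-1})\big).
$$

By (12) and a change of variables, $\int\Gamma(x_j)\,dx\le8\mathcal E(\psi)$. Applying Cauchy–Schwarz to the $J$ increments gives the claim, since $96e<300$. ∎

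**Lemma 9.** *Let $X'$ be one step from $x$, and let $\rho\in(0,1)$.*

*(a) We have $\mathbb P(\|X'-x\|\le\rho)\le2\rho$. For $\|y-x\|>\rho$, we have $p(x,y)\le(2/\omega)\rho^{-d}e^{V(x)-V(y)}$.*

*(b) If $0<v\le V(x)\le v+R$, then*

$$
\mathbb P(V(X')>v-2)\le\rho+\frac{(R+3)\kappa d}{v\rho^2}.
$$

*Proof.* Put $g=\nabla V(x)^\top u$. Smoothness gives $V(x+tu)\le V(x)+gt+t^2/2$.

(a) The chord has length at least $2\sqrt{2E}$. The first probability is therefore at most $\rho\,\mathbb E(2E)^{-1/2}\le2\rho$. The density bound follows from (7), because a chord containing $x$ and $y$ has length at least $\|y-x\|$.

(b) Let $\ell=V(x)+E$, and let $V_u\le V(x)-g^2/2$ be the minimum of $V$ on the line. For $w\in[V_u,\ell]$, contract the chord toward the minimizer on the line by the factor $(w-V_u)/(\ell-V_u)$. By convexity, the image lies in $\{V\le w\}$. Hence

$$
\mathbb P(V(X')>w\mid u,E)\le\frac{\ell-w}{\ell-V_u}\le\frac{2(\ell-w)}{g^2}.
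$$

The same bound holds trivially when $w<V_u$. Take $w=v-2$, so that $\mathbb E(\ell-w)\le R+3$.

A coordinate of a uniform unit vector satisfies $\mathbb P(|u_1|\le\rho/\sqrt d)\le\rho$. By (6), we thus have $g^2\ge2v\rho^2/(\kappa d)$ outside an event of probability at most $\rho$. Averaging over $u$ and $E$ completes the proof. ∎
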